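# Limit Profiles of the Diaconis-Holmes-Neal Markov Chain Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the Diaconis-Holmes-Neal sampler on $\{1,\dots,n\}$ with an explicit reversible birth and death chain. For every positive stationary probability and $\theta=1/n$, their variation distances from stationarity agree, up to any prescribed error $\delta$, after a time shift of at most $C\delta^{-8}n$ steps. For every $\theta\le1/2$ and a start at the left end, the same holds with $1/\theta+\sqrt{n/\theta}$ in place of $n$. As consequences, Hildebrand's order of magnitude bounds for the V-shaped and W-shaped probabilities, and for the uniform probability when $n\theta\to\infty$, are replaced by exact limits.

## 1 Introduction

The Metropolis algorithm samples from a probability $\pi$ using only ratios of its values. On a path with nearest neighbor proposals, it spends much of its time backtracking. Diaconis, Holmes, and Neal [3] reduced the backtracking by attaching a direction to each state. In this paper we study the whole curve of their sampler's distance from stationarity, for arbitrary $\pi$.

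Let $n\ge2$ and $X=\{1,\dots,n\}$. Let $\pi=(\pi_j)$ be a positive probability on $X$, put $\pi_j=0$ for $j\notin X$, and let $0<\theta\le1/2$. The sampler lives on $\tilde X=\{\pm1\}\times X$. We call the two coordinates the direction and the position. A step from $(\sigma,j)$ has two substeps.

1. Move to $(-\sigma,j+\sigma)$ with probability $\min(1,\pi_{j+\sigma}/\pi_j)$.
2. Reverse the direction with probability $1-\theta$.

Write $P$ for the transition matrix. The stationary distribution is $\tilde\pi(\sigma,j)=\pi_j/2$.

For uniform $\pi$ and $\theta=1/n$, order $n$ steps suffice [3]. Hildebrand [7] found the order $\theta n^2$ for uniform $\pi$ when $n\theta\to\infty$. His Theorem 2 shows that, for $\theta=1/n$ and the start $(+1,1)$, order $n^2$ steps suffice for a class of probabilities with one valley. He proved that $n^2$ is the correct order for a V-shaped and a W-shaped probability. Log-concave and unimodal probabilities are discussed by Hildebrand and Lange [8]. For related chains, Dubail [5] gives $L^2$ bounds, and Robichon, Monthus, and Krauth [12] compute relaxation times for particular targets.

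The closest sharp results we know concern a fixed potential in a limiting regime. These are the low temperature formulas of Monmarché [10] and of Le Peutrec, Michel, and Nectoux [9], and the diffusion limit of Bierkens and Duncan [1] for the zig-zag process. Our comparison is in variation distance, and its constants do not depend on $\pi$.

For $1\le j<n$, call $\{j,j+1\}$ edge $j$, and put
$$v_j=\Big|\frac1{\pi_j}-\frac1{\pi_{j+1}}\Big|,\qquad \ell_j=\frac1{\pi_j}+\frac1{\pi_{j+1}},\qquad \kappa=\frac{\theta}{1-\theta},\qquad r_j=v_j+\kappa\ell_j .$$
We call $r_j$ the resistance of edge $j$ and put $R=\sum_j r_j$. Let $Q_t$ be the transition matrix of the continuous time chain on $X$ which crosses edge $j$, from either endpoint $i$, at rate $1/(\pi_ir_j)$. This chain is reversible with respect to $\pi$.

The variation distance is $\|\mu-\nu\|=\frac12\sum_y|\mu(y)-\nu(y)|$. The sampler *started at* $x\in X$ has position $x$ and a uniform direction. When $x=1$, we also allow the initial state $(+1,1)$, and all statements hold for both choices. With $\nu_t$ the law after $\lfloor t\rfloor$ steps, put
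$$d_x(t)=\|\nu_t-\tilde\pi\|,\qquad D_x(t)=\|Q_t(x,\cdot)-\pi\| .$$
Let $d(t)$ be the largest distance over all initial states in $\tilde X$, and let $D(t)=\max_xD_x(t)$. Let $t_{\rm mix}(\epsilon)$ and $\tau(\epsilon)$ be the first times at which $d$ and $D$, respectively, are at most $\epsilon$.

**Theorem 1** *There is a universal constant $C$ such that, for $\theta=1/n$, every positive $\pi$, and $0<\delta<\min(\epsilon,1-\epsilon)$,*
$$\tau(\epsilon+\delta)-C\delta^{-8}n\ \le\ t_{\rm mix}(\epsilon)\ \le\ \tau(\epsilon-\delta)+C\delta^{-8}n .$$
*The same holds if $t_{\rm mix}$ and $\tau$ are defined by $d_x$ and $D_x$, for any $x$.*

The sampler has speed at most one, so $t_{\rm mix}(1/4)\ge(n-1)/2$. Thus the error has the order of the trivial lower bound. Section 4.4 shows that it cannot be replaced by $o(n)$.

Theorem 1 contains Theorem 2 of [7]. Indeed, two independent copies of $Q$ meet by the time the lower one reaches $n$. This time has mean at most $R$, so $D(t)\le R/t$. The hypotheses in [7] give a single valley with $\min\pi\ge1/(2n^2)$, and hence $R\le8n^2$.

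To treat all $\theta$, let $L_x$ be the least integer $L\ge1/\theta$ such that
$$|\pi_i-\pi_x|\ge\frac{\pi_x}{2\theta L}\quad\text{for some integer } i \text{ with } |i-x|\le L .$$
Put
$$T=\frac1\theta+\sqrt{\frac n\theta},\qquad T_x=T+\theta L_x^2 .$$
If $x=1$ or $\theta\le1/n$, then $L_x=\lceil1/\theta\rceil$ and $T_x\le4T$. Define $d'_x$ and $d'$ like $d_x$ and $d$, with $(\nu_t+\nu_{t+1})/2$ in place of $\nu_t$. Call two functions $f,g$ *$(H,\delta)$-close* if $f(t+H)\le g(t)+\delta$ and $g(t+H)\le f(t)+\delta$ for all $t\ge0$.

**Theorem 2** *There is a universal constant $C$ such that the following hold for every positive $\pi$, every $\theta\in(0,1/2]$, every $x\in X$, and every $\delta\in(0,1)$.*

*(a) $d_x$ and $D_x$ are $(C\delta^{-8}T_x,\delta)$-close.*

*(b) $d$ and $D$ are $(C\delta^{-8}\max_xT_x,\delta)$-close.*

*(c) $d'_x$ and $D_x$ are $(C\delta^{-8}T,\delta)$-close, and so are $d'$ and $D$.*

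In particular, suppose that $D_x(t_n+sw_n)$ converges to a continuous function of $s$ and that $w_n/T_x\to\infty$. Then $d_x(t_n+sw_n)$ has the same limit. This includes limits inside a cutoff window; see [2, 4] for cutoff of birth and death chains.

In the next three theorems, $n\to\infty$, $t>0$ is fixed, and the sampler starts at $x=1$.

**Theorem 3** *Let $\theta=1/n$. Suppose $\pi_1\ge\dots\ge\pi_k\le\dots\le\pi_n$, $n\pi_k\to0$, and $\pi_1+\dots+\pi_k\to p\in(0,1)$. Then*
$$R\sim\frac2{\pi_k}+\frac2n\sum_{j=1}^n\frac1{\pi_j}\qquad\text{and}\qquad d_1(tR)\to(1-p)\,e^{-t/(p(1-p))}.$$

**Theorem 4** *Suppose $n^2\theta\to\infty$. Put $R_V=n^2(a_n+\kappa\log n)$, where $a_n=1$ for odd $n$ and $a_n=1/2$ for even $n$.*

*(a) If $\pi_j$ is proportional to $2|j-(n+1)/2|+1$, then $d_1(tR_V)\to\frac12e^{-4t}$.*

*(b) If $\pi$ is the W-shaped probability on $\{1,\dots,2n\}$ formed from two copies of this V, then $d_1(tR_V)\to\frac12e^{-2t}+\frac14e^{-4t}$.*

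So for the V with $\theta=1/n$, the time to reach distance $\epsilon<1/2$ from $(+1,1)$ is asymptotic to $\frac{n^2}4\log\frac1{2\epsilon}$ for odd $n$, and to half of this for even $n$.

Let $\Psi(t)$ be the variation distance from uniform of a normal variable of variance $2t$ reduced modulo 2.

**Theorem 5** *(a) If $\pi$ is uniform and $n\theta\to\infty$, then $d_1(2\kappa n^2t)\to\Psi(t)$. The same limit holds from any initial state.*

*(b) Let $n=b^2$ and $\theta=1/n$. Suppose $\pi$ has period $b$, is nonincreasing and then nondecreasing on $\{1,\dots,b\}$, and satisfies $\pi_1=\pi_b=2\min\pi$. Then $d_1(t\sqrt n/\min\pi)\to\Psi(t)$.*

The time scale in (b) lies between $n^{3/2}$ and $2n^{3/2}$. This is the order conjectured in Section 7 of [7].

Three ideas that we use are borrowed. The link between persistent walks and transmission lines goes back to Goldstein [6]. Averaging two consecutive times to remove parity is as in Peres and Sousi [11]. Lemma 2 is a version of the continuity of a diffusion in its speed measure, for which see Stone [13].

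## 2 Lemmas Used in Several of the Proofs

Throughout, $c$ and $C$ denote positive universal constants which may change from line to line. We write $\pi(k,k']=\sum_{k<j\le k'}\pi_j$.

Call nonzero complex numbers $b_j$ *admissible* if some $\omega$ with $|\omega|=1$ satisfies $\operatorname{Re}\omega\ge1/2$ and $\operatorname{Re}(\omega b_j)\ge|b_j|/2$ for all $j$. Numbers in the closed first quadrant are admissible, and they remain so after a sufficiently small relative perturbation. The same is true of the fourth quadrant.

**Lemma 1** *Let $k<k'$ be in $X$, let $(b_j)$ be admissible, and suppose $J_n=0$ and*
$$\pi_jV_j=J_{j-1}-J_j\quad(k<j\le n),\qquad V_j-V_{j+1}=b_jJ_j+g_j\quad(k<j<n).$$
*Put $E_j=\sum_{i\ge j}\pi_i|V_i|^2+\sum_{j\le i<n}|b_i||J_i|^2$, $a=\max_{j\ge k}|J_j|$, and $B=\sum_{k<j<n}|g_j|^2/|b_j|$. Then*
$$E_{k'+1}\le16\max\big(B,\ a^2/\pi(k,k']\big).$$

**Proof:** Summation by parts gives, for $j>k$,
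$$V_j\bar J_{j-1}=\sum_{i\ge j}\pi_i|V_i|^2+\sum_{j\le i<n}(b_iJ_i+g_i)\bar J_i. \tag{1}$$
Multiplying by $\omega$ and taking real parts yields $E_j/2\le a|V_j|+\sqrt{BE_j}$.

Suppose $E_{k'+1}>16B$. For $k<j\le k'$ we then have $a|V_j|\ge E_j/4$, and so
$$E_j-E_{j+1}\ge\pi_j|V_j|^2\ge\pi_jE_jE_{j+1}/(16a^2).$$
Divide by $E_jE_{j+1}$ and sum over $j$. $\diamondsuit$

Let $m_n$ be the probability on $[0,1]$ with mass $\pi_j$ at $s_j=(r_1+\dots+r_{j-1})/R$.

If $m$ is a probability with finite support containing $0$ and $1$, consider the chain on its support which jumps from $y$ to an adjacent point $y'$ at rate $1/(m(\{y\})|y-y'|)$. If $m$ is Lebesgue measure, consider instead reflecting Brownian motion with generator $d^2/dy^2$. In either case, let $\Psi_m(t)$ be the distance from $m$ at time $t$ of the process started at $0$. Then $D_1(tR)=\Psi_{m_n}(t)$, and $\Psi_m=\Psi$ for Lebesgue measure.

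**Lemma 2** *If $m_n$ converges weakly to an $m$ of one of these two kinds, then $D_1(tR)\to\Psi_m(t)$ for each $t>0$.*

**Proof:** Let $F_m$ be the distribution function of $m$. Let $K_m$ be the operator on $L^2[0,1]$ with kernel $F_m(\min(y,y'))-F_m(y)F_m(y')$. For $f,g$ with square integrable derivatives,
$$\operatorname{Cov}_m(f,g)=\langle K_mf',g'\rangle,\qquad f(0)-\int f\,dm=-\langle f',1-F_m\rangle .$$

Let $f_k$ be the nonconstant eigenfunctions of the process, orthonormal in $L^2(m)$ and interpolated linearly across gaps. Let $\lambda_k>0$ be their decay rates. The functions $f_k'/\sqrt{\lambda_k}$ are orthonormal eigenvectors of $K_m$ with eigenvalues $1/\lambda_k$, and they span the closure of its range. Hence the density $q=1+\sum_ke^{-\lambda_kt}f_k(0)f_k$ at time $t$ is determined by
$$q'=-h(K_m)(1-F_m),\qquad\int q\,dm=1 .$$
Here $h(y)=y^{-1}e^{-t/y}$, with $h(0)=0$, is continuous on $[0,1]$.

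Now $F_{m_n}\to F_m$ almost everywhere, so $K_{m_n}\to K_m$ in norm. The derivatives of the densities therefore converge in $L^2$, and the densities converge uniformly. Since $\Psi_m(t)=\frac12\int|q-1|\,dm$, the lemma follows. $\diamondsuit$

## 3 Proof of Theorems 1 and 2

### 3.1 Overview

Theorem 1 follows from Theorem 2, since $T_x=3n$ when $\theta=1/n$.

To prove Theorem 2, we first compare the two chains after averaging over time. This requires estimates for generating functions only near $z=1$ and $z=-1$. We then show that the average can be removed at the cost of a time shift.

Put $\beta=1-2\theta$. Let $M$ be the matrix of the first substep, let $F$ reverse the direction, and let $\Pi=(I+F)/2$. Then
$$P=MG,\qquad G=\theta I+(1-\theta)F=\beta F+2\theta\Pi .$$
Both $M$ and $G$ are self-adjoint on $L^2(\tilde\pi)$. We say that a step is a *refresh* if it uses $\Pi$ in the last expression. The chain is irreducible, and it is aperiodic because it can hold at $(+1,n)$.

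Fix $x$, and assume without loss that $\delta$ is smaller than a suitable universal constant. Let $k_0$ be the least index with $\pi(x,k_0]\ge\delta$, and let $k_1$ be the least index with $\pi(k_0,k_1]\ge\delta$. Let $Y$ consist of $x$, $k_0$, $k_1$, all $j>k_1$, and the corresponding points to the left of $x$. Points whose definition fails are omitted. Then $\pi(X\setminus Y)\le4\delta$.

### 3.2 Lemmas Used to Prove These Theorems

Let $\mu_m$ be the law of the position after $m$ steps. Define
$$u_j(z)=\sum_{m\ge0}z^{-m}\mu_m(j),\qquad \hat u_j(\xi)=\int_0^\infty e^{-i\xi t}Q_t(x,j)\,dt .$$
Both are rational functions. By continuation, they are defined for $|z|=1$, $z\ne1$, and for real $\xi\ne0$.

**Lemma 3** *If $0<|\xi|\le c/T$, then $\sum_{j\in Y}|u_j(e^{i\xi})-\hat u_j(\xi)|\le CT/\sqrt\delta$.*

**Lemma 4** *If $0<|\xi|\le c\theta$, then $\sum_{j\in Y}|u_j(-e^{i\xi})|\le CL_x\sqrt{\theta/(\delta|\xi|)}$.*

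For $W\ge\delta^{-2}/\theta$, let $\varphi(h)=cW(1-\cos(h/W))/h^2$ be the Fejér probability density, whose Fourier transform is $(1-W|\xi|)^+$. Its maximum and its total variation are at most $C/W$. Poisson summation gives $\sum_h\varphi(h)=1$ and $\sum_h(-1)^h\varphi(h)=0$, with sums over the integers.

Let $W_1$ be the least even integer with $W_1\ge W/\delta$, and put $N=\lceil2W_1/\delta^4\rceil$. Let $\psi$ be the restriction of $2\varphi$ to the even integers in $[-W_1,W_1]$, normalized to be a probability. Let $\psi^\circ$ be the normalized restriction of the density $\varphi$ to $[-W_1,W_1]$. Each restriction discards mass at most $C\delta$.

For a measure $\mu$ on $X$, put $\Delta(\mu)=\sum_j(\pi_j-\mu(j))^+$. This equals $\|\mu-\pi\|$ when $\mu$ is a probability.

**Lemma 5** *For any initial law of the sampler and any integer $t>W_1$,*
$$\|\nu_{t+W_1+2N}-\tilde\pi\|-C\delta\le\Delta\Big(\sum_h\psi(h)\mu_{t+h}\Big)\le\|\nu_{t-W_1}-\tilde\pi\| .$$
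*Likewise,*
$$D_x(t+W_1+2N)-C\delta\le\Delta\Big(\int\psi^\circ(h)Q_{t+h}(x,\cdot)\,dh\Big)\le D_x(t-W_1).$$

Let us deduce Theorem 2. Take $W=C\delta^{-3}T_x$ with $C$ large. At negative times, set $\mu_m=\pi$ and $Q_t(x,\cdot)=\pi$. Fourier inversion gives, for integers $t$,
$$\sum_h\varphi(h)\mu_{t+h}-\pi=c\int(1-W|\xi|)^+e^{it\xi}\Big(u(e^{i\xi})-\frac{\pi}{1-e^{-i\xi}}\Big)d\xi .$$
The same formula, with the same constant and with $\hat u(\xi)-\pi/(i\xi)$ in the last factor, holds for the integral of $\varphi(h)Q_{t+h}(x,\cdot)$. Since $1/(1-e^{-i\xi})-1/(i\xi)$ is bounded near $0$, Lemma 3 gives
$$\sum_{j\in Y}\Big|\sum_h\varphi(h)\mu_{t+h}(j)-\int\varphi(h)Q_{t+h}(x,j)\,dh\Big|\le\frac{CT}{W\sqrt\delta}\le C\delta. \tag{2}$$
Applying inversion to $(-1)^m(\mu_m-\pi)$ and using Lemma 4, we get
$$\sum_{j\in Y}\Big|\sum_h(-1)^h\varphi(h)\mu_{t+h}(j)\Big|\le C\sqrt{\frac{\theta L_x^2}{W\delta}}\le C\delta. \tag{3}$$

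Adding the two sums over $h$ leaves only even $h$. Also $\pi(X\setminus Y)\le4\delta$. Hence the two middle terms in Lemma 5 differ by at most $C\delta$. Since $W_1+N\le C\delta^{-8}T_x$ and the distances are nonincreasing, part (a) follows on replacing $\delta$ by $\delta/C$.

For the first assertion of (c), take $W=C\delta^{-3}T$ and apply Lemma 5 with the initial law $(\nu_0+\nu_1)/2$. The measure $\sum_{h\text{ even}}\varphi(h)(\mu_{t+h}+\mu_{t+h+1})$ is within $C/W$ in $\ell^1$ of $\sum_h\varphi(h)\mu_{t+h}$. So (2) suffices, and (3) is not needed.

Finally, the direction is uniform just after the first refresh. Thus, using the starts with uniform direction, convexity gives
$$\max_xd_x(t)\le d(t),\qquad d(t+m)\le\max_xd_x(t)+\beta^m .$$
The same inequalities hold for $d'$. Taking $m=\lceil\theta^{-1}\log(1/\delta)\rceil$ proves (b) and the rest of (c).

### 3.3 Equations for the Generating Functions

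For complex numbers $b_j$, consider the system
$$\pi_jV_j=J_{j-1}-J_j+1_{j=x},\qquad V_j-V_{j+1}=b_jJ_j,\qquad J_0=J_n=0. \tag{4}$$
Here $1\le j\le n$ in the first equation and $1\le j<n$ in the second. Eliminating $V$ gives $(\Lambda+b)J=f$, where $b$ acts diagonally and
$$(\Lambda J)_j=\frac{J_j-J_{j-1}}{\pi_j}+\frac{J_j-J_{j+1}}{\pi_{j+1}},\qquad f_j=\frac{1_{j=x}-1_{j+1=x}}{\pi_x}.$$
The matrix $\Lambda$ is real, symmetric, and positive definite. The system keeps its form under reflection of the path, so arguments to the right of a point also apply to the left.

By the forward equation for $Q$, the numbers $V^\circ_j=i\xi\hat u_j/\pi_j$ and $J_j^\circ=(\hat u_j/\pi_j-\hat u_{j+1}/\pi_{j+1})/r_j$ solve (4) with $b_j^\circ=i\xi r_j$.

For the sampler, put $\iota=1$ if it starts at $(+1,1)$, and $\iota=0$ if the initial direction is uniform. Let $p_j^\pm$ be the generating functions of $\nu_m(\pm1,j)$, and put $o_j=p_j^+-p_j^-$. The net flow across edge $j$ has generating function
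$$I_j=\min(\pi_j,\pi_{j+1})\,(p_j^+/\pi_j-p_{j+1}^-/\pi_{j+1}),\qquad I_0=I_n=0.$$
The first substep removes $I_j$ from $(+1,j)$ and adds it to $(-1,j+1)$. The second substep preserves the sum over the two directions and multiplies the difference by $-\beta$. Since $2/\min(\pi_j,\pi_{j+1})=v_j+\ell_j$, we obtain
$$\begin{aligned}(z-1)u_j&=I_{j-1}-I_j+z1_{j=x},\\ (z+\beta)o_j&=\beta(I_{j-1}+I_j)+\iota z1_{j=1},\\ (v_j+\ell_j)I_j&=(u_j+o_j)/\pi_j-(u_{j+1}-o_{j+1})/\pi_{j+1}.\end{aligned}$$

Put $w_j=u_j+\big(\beta(I_{j-1}-I_j)+\iota z1_{j=1}\big)/(z+\beta)$. Eliminating $o$ from the third equation gives
$$\Big(v_j+\frac{z-\beta}{z+\beta}\ell_j\Big)I_j=\frac{w_j}{\pi_j}-\frac{w_{j+1}}{\pi_{j+1}} .$$
The first equation gives $sw_j=I_{j-1}-I_j+\alpha1_{j=x}$, where
$$s=\frac{(z-1)(z+\beta)}{z(1+\beta)},\qquad\alpha=\frac{z+\beta+\iota(z-1)}{1+\beta}.$$
Note that $\alpha\neq0$ for $|z|=1$. Thus $J_j=I_j/\alpha$ and $V_j=sw_j/(\alpha\pi_j)$ solve (4) with
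$$b_j(z)=\frac{(z-1)\big((z+\beta)v_j+(z-\beta)\ell_j\big)}{z(1+\beta)}, \tag{5}$$
and
$$u_j=\frac{\alpha\,\pi_jV_j}{z-1}+\frac{\beta-\iota}{1+\beta}1_{j=x}. \tag{6}$$

### 3.4 Proof of Lemma 3

Let $z=e^{i\xi}$. We can write (5) as
$$b_j=(1-1/z)\big(r_j+(z-1)(v_j+\ell_j)/(1+\beta)\big).$$
Since $\theta\ell_j\le r_j\le2\ell_j$,
$$|b_j-b_j^\circ|\le3\xi^2\ell_j\le(3|\xi|/\theta)\,|b_j^\circ|. \tag{7}$$
In particular, $(b_j)$ is admissible.

Put $N_0=\lceil1/\theta\rceil$. We need the following fact.

$(*)$ *A block of at least $N_0$ consecutive edges containing edge $i$ has total resistance $\rho\ge\ell_i/3$.*

Indeed, the values of $1/\pi$ on the block differ by at most $\rho$. So every edge of the block has $\ell_j\ge\ell_i-2\rho$. As $\kappa N_0\ge1$, this gives $\rho\ge\ell_i-2\rho$.

**The inverse of $\Lambda+b^\circ$.** Fix an edge $k$, and let $K$ be column $k$ of the symmetric matrix $(\Lambda+b^\circ)^{-1}$. Put $K_0=K_n=0$ and $U_j=(K_{j-1}-K_j)/\pi_j$. We claim that
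$$\max_j|U_j|\le1,\qquad|\xi|\sum_j\ell_j|K_j|\le CT. \tag{8}$$
By reflection, it suffices to treat $j\le k$.

Put $A_j=\sum_{i\le j}\pi_i|U_i|^2$, $B_j=\sum_{i\le j}r_i|K_i|^2$, and $U_j^*=U_j-i\xi r_jK_j$. Then $U_j^*=U_{j+1}$ for $j<k$. Summation by parts gives, for $j\le k$,
$$-U_j\bar K_j=A_j+i\xi B_{j-1},\qquad-U_j^*\bar K_j=A_j+i\xi B_j .$$
Consequently
$$|U_j^*|^2-|U_j|^2=\xi^2r_j(B_{j-1}+B_j).$$
Pairing the equation for $K$ with $\bar K$ gives $\bar K_k=A_n+i\xi B_{n-1}\ne0$. Therefore $|U_k^*||K_k|\le|K_k|$, and $|U^*_k|\le1$. It follows that $|U_j|\le|U_j^*|\le1$ for $j\le k$, and that
$$\xi^2\sum_{i\le k}r_i(r_i+\dots+r_k)|K_i|^2\le1,\qquad\max(A_j,|\xi|B_j)\le|K_j|. \tag{9}$$

For $i\le k-N_0+1$, fact $(*)$ gives $r_i(r_i+\dots+r_k)\ge\theta\ell_i^2/3$. By (9) and the Cauchy-Schwarz inequality, these edges contribute at most $\sqrt{3n/\theta}$ to $|\xi|\sum\ell_i|K_i|$.

At most $1/\theta$ edges $j\le k$ remain. We show that each contributes at most 16. Suppose $K_j\ne0$. Let $i<j$ be the largest index with $|K_i|\le|K_j|/2$, and put $\rho=r_{i+1}+\dots+r_j$.

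*Case 1: $\rho\ge\ell_j/4$.* Here $B_j\ge\ell_j|K_j|^2/16$, so (9) gives $|\xi|\ell_j|K_j|\le16$.

*Case 2: $\rho<\ell_j/4$.* By $(*)$ we have $j-i\le1/\theta$. On this block $1/\pi\ge\ell_j/2-\rho\ge\ell_j/4$. Hence
$$|K_j|^2/4\le|K_j-K_i|^2\le\pi(i,j]A_j\le4|K_j|/(\theta\ell_j).$$
Since $|\xi|\le\theta$, we again get $|\xi|\ell_j|K_j|\le16$. This proves (8).

**Comparison of the solutions.** By symmetry of the inverse, $J_k^\circ=\sum_jK_jf_j=-U_x$. Thus $\max|J^\circ|\le1$. Also $(\Lambda+b^\circ)(J-J^\circ)=-(b-b^\circ)J$, so (7) and (8) give
$$\max|J-J^\circ|\le C|\xi|T\max|J|.$$
For $|\xi|\le c/T$ we conclude that
$$\max|J|\le2,\qquad\max|J-J^\circ|\le C|\xi|T. \tag{10}$$

Suppose $k_1$ is defined. Apply Lemma 1 to $(V,J)$ with $(k,k')=(x,k_0)$ and $g=0$. This gives
$$\sum_{j>k_0}\pi_j|V_j|^2+\sum_{k_0<j<n}|b_j||J_j|^2\le C/\delta .$$
Next apply it to $(V-V^\circ,J-J^\circ)$, with coefficients $b^\circ$, with $g_j=(b_j-b_j^\circ)J_j$, and with $(k,k')=(k_0,k_1)$. By (7), we have $B\le C\xi^2/(\theta^2\delta)$. Therefore
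$$\sum_{j>k_1}\pi_j|V_j-V_j^\circ|^2\le C\xi^2T^2/\delta .$$

The same bounds hold on the left. At most five other points belong to $Y$, and at each of them (4) and (10) give $\pi_j|V_j|\le5$ and $\pi_j|V_j-V_j^\circ|\le C|\xi|T$. By the Cauchy-Schwarz inequality,
$$\sum_{j\in Y}\pi_j|V_j|\le C/\sqrt\delta,\qquad\sum_{j\in Y}\pi_j|V_j-V_j^\circ|\le C|\xi|T/\sqrt\delta .$$
Finally, $\hat u_j=\pi_jV_j^\circ/(i\xi)$ and $\alpha/(z-1)=1/(i\xi)+O(1)$. The lemma follows from (6). $\diamondsuit$

### 3.5 Proof of Lemma 4

Let $z=-\zeta$ with $\zeta=e^{i\xi}$. Put $\tilde J_j=(-1)^jJ_j$ and $\tilde V_j=(\tilde J_{j-1}-\tilde J_j)/\pi_j$. Then $(\Lambda+\tilde b)\tilde J=\tilde f$, where $\tilde f_j=-(-1)^jf_j$ and, by (5),
$$\tilde b_j=-2\ell_j-b_j(-\zeta)=\frac{1-\beta/\zeta}{1+\beta}\big((\zeta+1)v_j+(\zeta-1)\ell_j\big).$$
Thus $\tilde b_j=\kappa(2v_j+i\xi\ell_j)(1+O(|\xi|/\theta))$. For $|\xi|\le c\theta$, the sequence is admissible and
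$$|\tilde b_j|\ge c\theta(v_j+|\xi|\ell_j). \tag{11}$$
Using $\ell_j\le v_j+2/\pi_j$, we also have
$$\operatorname{Re}\tilde b_j=\kappa(1+\cos\xi)v_j-(1-\cos\xi)\ell_j\ge-\xi^2/\pi_j. \tag{12}$$

**A pointwise bound.** For an edge $j$, put
$$\mathcal E_j=\sum_{i>j}\pi_i|\tilde V_i|^2+\sum_{j\le i<n}|\tilde b_i||\tilde J_i|^2 .$$
Let $L\ge1/\theta$ be an integer. Suppose either that $L\ge(\theta|\xi|)^{-1/2}$, or that some $i\in(j,j+L]$ satisfies $|\pi_i-\pi_j|\ge\pi_j/(2\theta L)$. We claim that
$$|\tilde J_j|^2\le CL\pi_j\mathcal E_j. \tag{13}$$

Let $i$ be the first such index, or let $i=j+L$ if there is none. Strictly between $j$ and $i$ we have $\pi\le2\pi_j$. So $|\tilde J_e-\tilde J_j|^2\le2L\pi_j\mathcal E_j$ for $j\le e<i$. If $i=n+1$, then (13) follows from $\tilde J_n=0$.

Otherwise, $\sum_{j\le e<i}v_e\ge1/(3\theta L\pi_j)$ if such an index exists, and $\sum_{j\le e<i}\ell_e\ge L/\pi_j$ if it does not. In both cases (11) gives $\sum_{j\le e<i}|\tilde b_e|\ge c/(L\pi_j)$. Hence one of these edges has $|\tilde J_e|^2\le CL\pi_j\mathcal E_j$, and (13) follows.

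**Monotonicity.** We show by downward induction on $j>x$ that
$$\operatorname{Re}\big(\tilde V_j\overline{\tilde J_{j-1}}\big)\ge0,\qquad|\tilde J_{j-1}|\ge|\tilde J_j| .$$
Both are clear for $j=n$.

For $x<j<n$, we have $\tilde V_j=\tilde V_{j+1}+\tilde b_j\tilde J_j$. The induction hypothesis and (12) give
$$\pi_j\operatorname{Re}\big(\tilde V_j\overline{\tilde J_j}\big)\ge-\xi^2|\tilde J_j|^2 .$$
On the other hand, (1) and admissibility give $|\tilde V_j||\tilde J_j|\ge\mathcal E_j/2$. Using (13) with $L=\lceil(\theta|\xi|)^{-1/2}\rceil$, we get
$$\pi_j^2|\tilde V_j|^2\ge c\theta|\xi||\tilde J_j|^2\ge2\xi^2|\tilde J_j|^2 ,$$
provided $|\xi|/\theta$ is below a small universal constant. Substituting $\tilde J_{j-1}=\tilde J_j+\pi_j\tilde V_j$ now proves both assertions.

**Conclusion.** By monotonicity and its reflection, $a=\max|\tilde J|$ is attained at $x-1$ or $x$. Let $\mathcal E=\sum\pi_j|\tilde V_j|^2+\sum|\tilde b_j||\tilde J_j|^2$. Pairing $(\Lambda+\tilde b)\tilde J=\tilde f$ with the conjugate of $\tilde J$ gives $\mathcal E\le4a/\pi_x$.

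By the definition of $L_x$, either (13) or its reflection bounds one of $|\tilde J_{x-1}|^2$ and $|\tilde J_x|^2$ by $CL_x\pi_x\mathcal E$. (This is trivial if $x\in\{1,n\}$.) Also $|\tilde J_{x-1}-\tilde J_x|^2\le\pi_x\mathcal E$. Hence $a\le CL_x$. If $x=1$, then $\tilde J_0=0$ gives the better bound $a\le4$.

We have $|\alpha|\le C\theta$ when $\iota=0$, and $|\alpha|\le C$ when $\iota=1$. So $|\alpha|(a+1)\le C\theta L_x$ in both cases.

Lemma 1 with $(k,k')=(x,k_0)$, together with (11), gives
$$\sum_{k_0<j<n}\ell_j|J_j|^2\le Ca^2/(\theta|\xi|\delta).$$
Since $\sum_j1/\ell_j\le1$, it follows that $\sum_{j>k_0}|J_j|\le Ca/\sqrt{\theta|\xi|\delta}$. The same holds on the left. By (4) and (6),
$$|u_j|\le C|\alpha|\big(|J_{j-1}|+|J_j|+1_{j=x}\big)+1_{j=x}.$$
Summing over $Y$ proves the lemma. $\diamondsuit$

### 3.6 Proof of Lemma 5

We first show that, from a typical starting state, a short even delay has little effect.

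**Lemma 6** *Let $1/\theta\le H\le N$, with $N$ an integer. There is a function $\Theta\ge0$ on $\tilde X$ with $\sum_y\tilde\pi(y)\Theta(y)\le C(H/N)^{1/4}$ such that, for all $y$ and all even $h\in[0,H]$,*
$$\frac1N\sum_{t=N}^{2N-1}\|P^{t+h}(y,\cdot)-P^t(y,\cdot)\|\le\Theta(y).$$
*The analogous statement holds for $Q$, with all real $h\in[0,H]$ and an integral over $t\in[N,2N]$.*

**Proof:** Put $S_t=GP^{t-1}$, which is self-adjoint. Since $P^t=MS_t$, it suffices to prove the assertion for $S_t$ and then replace $\Theta$ by $M\Theta$.

*Weighting by the number of flips.* Put
$$Z_t=\sum_{a+b=t-1}(P^*)^aP^b .$$
Each summand arises by replacing one of the $t$ factors $G$ in $S_t$ by $I$. Recall that $G=\theta I+(1-\theta)F$. Thus $Z_t$ is the kernel obtained from $S_t$ by weighting each path by $1/\theta$ times the number of factors at which it chooses $I$. That number is binomial with parameters $t$ and $\theta$, so
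$$\sum_{y'}|Z_t(y,y')-tS_t(y,y')|\le\sqrt{t/\theta}. \tag{14}$$

Let $(f,g)=\sum\tilde\pi fg$ be the bilinear form, with no conjugation. Put $e_y=1_y/\tilde\pi(y)$, $\rho=1-1/N$, and
$$\gamma(y)=\sum_{t\ge0}\rho^tP^t(y,y)/\tilde\pi(y).$$
Fix $y,y'$. For $|w|=\rho$, put $f=(I-wP)^{-1}e_y$ and $g=(I-wP)^{-1}e_{y'}$. With $k_t=Z_t(y,y')/\tilde\pi(y')$, we have $\sum_{t\ge1}w^{t-1}k_t=(f,g)$. Since $wPf=f-e_y$ and $wPg=g-e_{y'}$,
$$(1-w^2)(f,g)=\big[(e_y,g)+(f,e_{y'})-(e_y,e_{y'})\big]-w^2\big[(f,g)-(Pf,Pg)\big].$$

The first bracket is a power series in $w$ with nonnegative coefficients. The symmetric part of $(I-\rho P)^{-1}$ is positive semidefinite. Hence this bracket has modulus at most $2\sqrt{\gamma(y)\gamma(y')}$.

The second bracket obeys the same bound. To see this, apply the Cauchy-Schwarz inequality to the positive semidefinite operator $I-P^*P$, and note that
$$\|f\|_2^2-\|Pf\|_2^2\le\|f\|_2^2-\|f-e_y\|_2^2\le2\operatorname{Re}(f,e_y)\le2\gamma(y).$$

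For even $h$, the polynomial $(1-w^h)/(1-w^2)$ has mean square at most $h/2$ on $|w|=\rho$. With $k_t=0$ for $t\le0$, Parseval's identity therefore gives
$$\sum_{t\ge1}\rho^{2(t-1)}|k_t-k_{t-h}|^2\le8h\gamma(y)\gamma(y').$$
It follows that
$$\sum_{t=N}^{2N-1}|k_{t+h}-k_t|\le C\sqrt{NH\gamma(y)\gamma(y')}. \tag{15}$$

*Good pairs.* Let $\eta=(H/N)^{1/4}$. Let $\operatorname{hit}(i,j)$ be the probability that the sampler, started at position $i$ with a uniform direction, visits position $j$ within $3N$ steps. Call a pair of states *good* if their positions satisfy $\operatorname{hit}(i,j)\ge\eta$ and $\operatorname{hit}(j,i)\ge\eta$.

For fixed $i$, the set $\{j:\operatorname{hit}(i,j)<\eta\}$ consists of at most two end segments of $X$. Each is reached within $3N$ steps with probability less than $\eta$. Since $S_t$ is self-adjoint,
$$\sum_{(y,y')\text{ not good}}\tilde\pi(y)S_t(y,y')\le4\eta\qquad(1\le t\le3N). \tag{16}$$

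Next, $\gamma(y)\le4\gamma(Fy)$. Indeed, starting from $y$, the first step which ends at the position of $y$ ends at $Fy$ with probability $1-\theta\ge1/2$. So the expected number of visits to $y$ before the next visit to $Fy$ is at most 2. Writing $\Gamma=(I-\rho P)^{-1}$, we get
$$\Gamma(y,y)\le2+2\Gamma(y,Fy)\le4\Gamma(Fy,Fy).$$

Starting from stationarity, the expected number of visits to position $j$, discounted by $\rho$, is $N\pi_j$. By the strong Markov property, it is at least
$$\sum_{i:\operatorname{hit}(i,j)\ge\eta}\pi_i\,\eta\,\rho^{3N}\,\frac{\pi_j}2\min_\sigma\gamma(\sigma,j).$$
Hence $\gamma(y')\sum_{y:(y,y')\text{ good}}\tilde\pi(y)\le CN/\eta$ for each $y'$. By symmetry and the arithmetic-geometric mean inequality,
$$\sum_{(y,y')\text{ good}}\tilde\pi(y)\tilde\pi(y')\sqrt{\gamma(y)\gamma(y')}\le CN/\eta. \tag{17}$$

*Conclusion.* By (14), each row of $t(S_{t+h}-S_t)$ is within $H+C\sqrt{N/\theta}$ in $\ell^1$ of the same row of $Z_{t+h}-Z_t$, for $N\le t<2N$. Using (15) on good pairs, we may therefore take
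$$\Theta(y)=\frac2N\sum_{t=N}^{3N}\ \sum_{y':(y,y')\text{ not good}}S_t(y,y')+C\sqrt{\frac H{N^3}}\sum_{y':(y,y')\text{ good}}\tilde\pi(y')\sqrt{\gamma(y)\gamma(y')}+C\sqrt{\frac HN}.$$
By (16) and (17), its mean is at most $C\eta$.

For $Q$, put $\gamma(i)=\pi_i^{-1}\int_0^\infty e^{-t/N}Q_t(i,i)\,dt$. We have $\lambda e^{-\lambda t}\le CN^{-2}/(\lambda+1/N)$ for $\lambda\ge0$ and $t\ge N$. So the spectral expansion and the Cauchy-Schwarz inequality give
$$|Q_{t+h}(i,j)-Q_t(i,j)|\le CHN^{-2}\pi_j\sqrt{\gamma(i)\gamma(j)} .$$
Define good pairs using $Q$. The proofs of (16) and (17) apply, with no directions to consider, and the conclusion follows in the same way. $\diamondsuit$

We now prove Lemma 5. The upper bounds follow from convexity and monotonicity of the distance.

For the sampler's lower bound, weight each path by
$$\frac1{2\theta}\sum_h\psi(h)\,1\{\text{step } t+h \text{ is a refresh}\}.$$
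This weight has mean 1 and variance at most $C/(\theta W)\le C\delta^2$. Put $\lambda_h=\nu_{t+h}\Pi$, which is the law at time $t+h$ given a refresh at that step. For each $m\ge0$, the law $\nu_{t+W_1+m}$ is then within $C\delta$ in $\ell^1$ of
$$\sum_h\psi(h)\lambda_hP^{m+W_1-h}. \tag{18}$$

Let $\lambda=\sum_h\psi(h)\lambda_h$, and let $\chi=\min(1,\tilde\pi/\lambda)$, with $\chi=1$ where $\lambda=0$. Under $\lambda$ the direction is uniform given the position. So the measure $\chi\lambda\le\tilde\pi$ has mass $1-\Delta_0$, where $\Delta_0=\Delta(\sum_h\psi(h)\mu_{t+h})$.

The measure (18) dominates $\sum_h\psi(h)(\chi\lambda_h)P^{m+W_1-h}$. Apply Lemma 6 with $H=2W_1$, noting that $W_1-h$ is even. On average over $N\le m<2N$, the last measure differs in $\ell^1$ from $(\chi\lambda)P^m$ by at most
$$2\sum_y\chi(y)\lambda(y)\Theta(y)\le2\sum_y\tilde\pi(y)\Theta(y)\le C\delta .$$
Now $(\chi\lambda)P^m$ is dominated by $\tilde\pi$ and has mass $1-\Delta_0$. Hence $\|\nu_{t+W_1+m}-\tilde\pi\|\le\Delta_0+C\delta$ for some $m<2N$. Monotonicity gives the lower bound.

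For $Q$, use $\lambda_h=Q_{t+h}(x,\cdot)$ and the weight $\psi^\circ$. The analogue of (18) is then exact, and the rest of the argument is unchanged. $\diamondsuit$

This completes the proof of Theorems 1 and 2.

## 4 Proof of Theorems 3, 4, and 5

Each function $\Psi_m$ is continuous on $(0,\infty)$, and $T_1\le4T$. By Theorem 2(a) and Lemma 2, we get $d_1(tR)\to\Psi_m(t)$ whenever $m_n\to m$ and $T=o(R)$. It remains to identify $R$ and $m$.

### 4.1 Proof of Theorem 3

Monotonicity on each side of $k$ gives $\sum v_j=2/\pi_k-1/\pi_1-1/\pi_n$. Since $0<p<1$, both $1/\pi_1$ and $1/\pi_n$ are $O(n)$. The formula for $R$ follows, and $T=2n=o(R)$.

Put $\eta=\sqrt{n\pi_k}$. The points with $\pi_j<\eta/n$ have total mass at most $\eta$. From any other point, the resistance to the end of $X$ on its side of $k$ is at most $3n/\eta$. Meanwhile $R\ge(2-o(1))n/\eta^2$. Therefore $m$ has mass $p$ at $0$ and mass $1-p$ at $1$. The limiting chain has rates $1/p$ and $1/(1-p)$, which gives the stated limit. $\diamondsuit$

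### 4.2 Proof of Theorem 4

For the V, the unnormalized weights have sum asymptotic to $n^2/2$. Their minimum is 1 for odd $n$ and 2 for even $n$. Hence $\sum v_j\sim a_nn^2$ and $\sum\ell_j\sim n^2\log n$, so $R\sim R_V$. The hypothesis $n^2\theta\to\infty$ gives $T=o(R)$.

Fix $\eta>0$. The points at distance at least $\eta n$ from the center carry mass $1-O(\eta^2)-o(1)$. From each of them, the resistance to the nearer end is $O((n+\kappa n^2)/\eta)=o(R)$. So $m$ has mass $1/2$ at each of $0$ and $1$, and $\Psi_m(t)=\frac12e^{-4t}$.

For the W, the masses in each copy are halved and the resistances are doubled. The middle edge has resistance $O(n)$. Thus $R\sim4R_V$, and $m$ has masses $\frac14,\frac12,\frac14$ at $0,\frac12,1$. The limiting chain leaves each end at rate 8, and moves from the middle to each end at rate 4. Its law at time $t$ is binomial with parameters 2 and $(1-e^{-8t})/2$. Hence $\Psi_m(t)=\frac12e^{-8t}+\frac14e^{-16t}$. $\diamondsuit$

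### 4.3 Proof of Theorem 5

In (a), $R=2\kappa n(n-1)$, $T=o(n)$, and $m$ is Lebesgue measure.

To treat other initial states, follow [7] and label $(+1,j)$ by $j$ and $(-1,j)$ by $1-j$, modulo $2n$. Each step is then $y\mapsto y+1$ or $y\mapsto-y$. Run the chains from $0$ and from $a$ with the same choices. If the first is at $y$ at time $t$, the second is at $y+(-1)^{t-y}a$. This map is a permutation, so the distance from uniform does not depend on the initial state.

In (b), each period has mass $1/b$ and contributes $1/\min\pi$ to $\sum v_j$. Also $1/(2n)\le\min\pi\le1/n$ and $\kappa\sum\ell_j=O(n)$. Thus $R\sim\sqrt n/\min\pi$, $T=o(R)$, and $m$ is again Lebesgue measure. $\diamondsuit$

### 4.4 The Error Terms

The error in Theorem 1 cannot be $o(n)$. Take uniform $\pi$, $\theta=1/n$, and $x=1$. Then $R=2n$, so Lemma 2 gives $D_1(n/50)\to\Psi(1/100)$. This limit is at most $0.9$, because the wrapped normal density exceeds $1/2$ on $[-0.1,0.1]$. On the other hand, $d_1(t)\ge1-(t+1)/n$. For large $n$, we therefore have $\tau(0.93)\le0.02n$ and $t_{\rm mix}(0.95)\ge0.05n-1$.

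The term $\theta L_x^2$ cannot be dropped from Theorem 2(a). Take uniform $\pi$, $\theta=1/2$, odd $n$, and the middle point $x$. The position is then the Metropolis chain, $Q$ is its continuous time version, and the eigenfunctions are cosines. Let $\lambda$, of order $n^{-2}$, be the spectral gap.

The discrete chain has the eigenvalue $-(1-\lambda)$, with an eigenfunction whose modulus is largest at $x$. So $d_x(t)\ge\frac12(1-\lambda)^{\lfloor t\rfloor}$. The slowest nonconstant eigenfunction of $Q$ vanishes at $x$, and $D_x(s/\lambda)\le Ce^{-3s}$ for $s\ge1$ and large $n$. For small fixed $\delta$, a shift of order $n^2$ is thus needed, while $T$ has order $\sqrt n$.

## 5 Questions for Further Study

When $\theta=1/n$ and the sampler mixes in $O(n)$ steps, Theorem 1 does not determine the leading constant. The example in Section 4.4 shows that $Q$ need not give that constant. A description of all limits in this range would presumably retain the direction of motion.

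For $\theta$ much larger than $1/n$ and a start deep inside a nearly flat region, the parity of position plus time can persist on the scale of mixing. One might try to remove the term $\theta L_x^2$ by adding a parity coordinate to $Q$.

We have made no attempt to optimize the factor $\delta^{-8}$, and we have not proved that the term $\sqrt{n/\theta}$ is necessary when $n\theta\to\infty$.
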